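\documentclass{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Test}{Validity Test}
\newtheorem{Example}{Example}
\newtheorem{Observation}{Observation}

\newcommand{\old}{\mathrm{old}}
\newcommand{\new}{\mathrm{new}}
\newcommand{\rem}{\operatorname{rem}}
\newcommand{\dbf}{\operatorname{dbf}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sch}{\mathcal{S}}

\title{Multiprocessor Mode Changes with Mode-Independent Tasks:\\
Sometimes Impossible, but Possible with Any Speed Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-mode real-time system may have to replace some of its sporadic tasks while others, called mode-independent, keep running undisturbed. On one processor, two schedulable modes can always be connected by waiting long enough. We prove that this is false on multiprocessors. For every $m\ge13$ there are two modes, each schedulable online on $m$ identical processors, between which no protocol can switch with any finite latency. This holds even if the protocol is clairvoyant and also chooses how both modes are scheduled. We then prove that any speed margin $\eps>0$ removes the obstruction on every uniform platform, assuming that preemptions and migrations are free. Let $D$ be the largest relative deadline. Under global EDF, and under similar Fixed-Job-Priority schedulers that rank the mode-independent jobs alike in both modes, a single offset of $O((D/\eps)\log(2m/\eps))$ is safe if the new mode has margin $\eps\le 1$. For arbitrary online schedulers and tick-aligned releases, a time-sharing protocol achieves latency $kD$ if both modes have margin $1/(k+1)$. This margin is optimal within a factor of $6$ for constrained deadlines, and exactly optimal for arbitrary deadlines. Any single-mode schedulability test thus yields a validity test for mode changes.
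\end{abstract}

\section{Introduction}

Many hard real-time applications have several operating modes, each with its own set of recurrent tasks. Upon a \emph{mode change request}, the tasks of the old mode stop releasing jobs, and a \emph{transition protocol} decides when those of the new mode may start. A protocol is \emph{synchronous} if the starting tasks wait for the last jobs of the stopping tasks, and \emph{asynchronous} otherwise. Some tasks, such as low-level control loops, belong to both modes and must keep their release pattern and their deadlines throughout. They are called \emph{mode-independent}, and a protocol that supports them is a protocol \emph{with periodicity}~\cite{RC}.

A designer can verify each mode with one of the many available schedulability tests. The basic question is what this says about the transitions. \emph{If both modes are schedulable, can the system always move from one to the other, and how long must it take?}

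Without mode-independent tasks the answer is easy, because the platform becomes empty within one relative deadline. It is also easy on one processor. If the new mode has any task of its own, the mode-independent tasks have utilization below one, so an idle instant eventually erases the past. On a multiprocessor with mode-independent tasks, the platform may never be empty. A job delayed by the old mode delays a second job, which delays a third, and there is no evident reason for this to stop.

\subsection{Related work}

Real and Crespo~\cite{RC} survey the uniprocessor protocols. These include the idle-time protocol of Tindell and Alonso~\cite{TA}, on which the argument above rests. For global multiprocessor scheduling, N\'elis, Meumeu Yomsi, Andersson and Goossens~\cite{NMAG} give a synchronous and an asynchronous protocol \emph{without} periodicity, for identical and uniform platforms. They list synchronous protocols with periodicity on uniform platforms as future work, and all asynchronous protocols with periodicity as open problems. That list is our starting point.

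The following results allow tasks to run through a transition on a multiprocessor.
\begin{itemize}
\renewcommand{\labelitemi}{$\triangleright$}
\item N\'elis et al.~\cite{NAG,NAMP} study synchronous protocols with periodicity on identical platforms. The closest work to ours is~\cite{NAMP}, which gives an offset protocol and a sufficient test for global EDF.
\item Lee and Shin~\cite{LS} and Baek, Shin and Lee~\cite{BSL} extend interference and response-time analyses to transitions in which no release is delayed.
\item For partitioned scheduling, Goossens and Richard~\cite{GR} bound the transition latency of implicit-deadline tasks, and Huang and Chen~\cite{HC} give utilization bounds.
\end{itemize}
Each of these gives sufficient conditions for particular schedulers. To our knowledge, none determines whether schedulability of the two modes, with or without a small margin, implies that a transition exists.

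We use several known ideas. Measuring the cost of a constraint by extra speed is standard~\cite{PSTW}. Our basic comparison of schedules is the predictability property of~\cite{HL,CG}. Simulating a worst-case schedule at run-time is familiar from slack reclaiming~\cite{AMMM}, and rates that change in steps after a mode switch appear in mixed-criticality fluid scheduling~\cite{REC}.

\subsection{Contribution and paper organization}

Say that a mode has \emph{margin} $\eps$ if it remains schedulable when all speeds are divided by $1+\eps$. Let $D$ be the largest relative deadline and $m$ the number of processors. After fixing the model in Section~\ref{sec:model}, we prove the following.
\begin{itemize}
\renewcommand{\labelitemi}{$\triangleright$}
\item \emph{With a margin, priority-driven schedules forget the old mode} (Section~\ref{sec:sync}). Suppose that the priority of a job is fixed by its task and release time, and that both modes order the mode-independent jobs alike, as global EDF does. If the new mode has margin $\eps\le1$, an offset of $O((D/\eps)\log(2m/\eps))$ is safe on every uniform platform (Theorem~\ref{thm:offset}). The offset does not depend on the number of tasks, their periods or the speeds.
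\item \emph{With a margin, any two online schedulers can be connected} (Section~\ref{sec:async}). For tick-aligned releases we give an asynchronous time-sharing protocol whose validity test is a linear program. Margin $1/(k+1)$ in both modes gives latency $kD$ (Corollary~\ref{cor:fade}). No protocol improves on this margin by more than a factor of $6$, and none improves on it at all if deadlines may exceed periods (Theorem~\ref{thm:lower}).
\item \emph{Without a margin, a transition need not exist} (Section~\ref{sec:impossible}). On two processors, there are Fixed-Job-Priority schedulers such that control can never pass from one to the other (Theorem~\ref{thm:two}). On $13$ or more processors, there are two online-schedulable modes between which no choice of schedulers and protocol allows a finite latency (Theorem~\ref{thm:impossible}).
\end{itemize}
Section~\ref{sec:conclusion} lists the questions that remain.

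\section{Models of computation and specifications}\label{sec:model}

\subsection{Application specifications}

A sporadic task $\tau_i=(C_i,D_i,T_i)$ releases jobs at least $T_i$ apart. A job released at time $r$ needs at most $C_i$ units of work within its \emph{window} $[r,r+D_i)$. Unless stated otherwise, deadlines are \emph{constrained}: $D_i\le T_i$. A job is \emph{active} from its release until its completion. Its remaining work at time $t$ in a schedule $R$ is written $\rem^R_J(t)$.

The old and new modes have task sets $\tau^{\old}$ and $\tau^{\new}$. The tasks of $\Gamma=\tau^{\old}\cap\tau^{\new}$ are mode-independent. The others are called \emph{old tasks} and \emph{new tasks}. The largest relative deadline in the two modes is $D$.

\subsection{Platform specifications}

A uniform platform $\pi$ has $m$ processors with positive speeds whose sum is $S$. An identical platform has all speeds equal, and equal to one unless stated otherwise. We write $\beta\pi$ for $\pi$ with all speeds multiplied by $\beta$. A job uses at most one processor at a time. As in~\cite{NMAG}, preemptions and migrations cost nothing.

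\subsection{Mode transition specifications}

We place the request at time $0$ unless stated otherwise. Old tasks may release jobs up to and including that instant, and a new task may release jobs from the instant at which the protocol \emph{enables} it. The protocol has no control over the releases of $\Gamma$. Each new task $\tau_i$ has a \emph{transition deadline} $\mathcal D_i$.

\begin{Definition}[Valid protocol, latency]
A protocol is valid if, for every legal pattern of releases, all jobs meet their deadlines, every new task $\tau_i$ is enabled within $\mathcal D_i$ of the request, and control eventually passes to the new-mode scheduler. It has latency $L$ if it is valid with $\mathcal D_i=L$ for all $i$.
\end{Definition}

\subsection{Scheduler specifications}

The modes have deterministic online schedulers $\Sch^{\old}$ and $\Sch^{\new}$. A scheduler \emph{schedules} a task set if, starting from an empty platform, it meets all deadlines for every legal pattern of releases. A mode has \emph{margin} $\eps$ on $\pi$ if its scheduler schedules it on $\pi/(1+\eps)$.

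A \emph{Fixed-Job-Priority} (FJP) scheduler gives each job a distinct, permanent priority at its release. At every instant it runs the active job of rank $j\le m$ on the $j$th fastest processor. We call it \emph{oblivious} if the priority depends only on the task and the release time. Global EDF with ties broken by task index is oblivious, and so is every \emph{Fixed-Task-Priority} (FTP) scheduler. Two oblivious schedulers \emph{agree} if they order the jobs of $\Gamma$ in the same way.

We need predictability in the following form.

\begin{Lemma}[See~\cite{HL,CG}]\label{lem:pred}
Let $R$ and $V$ be FJP schedules on $\pi$ and $\beta\pi$, where $\beta\le1$, with the same releases and priorities from time $t_0$ on. Suppose that $\rem^R_J\le\rem^V_J$ holds at $t_0$ for each job released by then, and at its release for each later job. Then it holds at all later times.
\end{Lemma}
\begin{proof}
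Fix a finite horizon and use induction on the priority. Every job of higher priority than $J$ that is active in $R$ is active in $V$. Hence, while $J$ is active in both schedules, it runs at least as fast in $R$.
\end{proof}

\section{The synchronous protocol SM-SO}\label{sec:sync}

\subsection{Description of the protocol}

In this section the two schedulers are oblivious and agree. The protocol SM-SO (``Settling Offset'') keeps $\Sch^{\old}$ running for a time $Y$ after the request. It then enables all new tasks and switches to $\Sch^{\new}$. The use of an offset is classical~\cite{RC,NAMP}. What has to be shown is that a safe offset exists.

\begin{Theorem}\label{thm:offset}
Let $\pi$ be a uniform platform and $0<\eps\le1$. Let $\Sch^{\old}$ and $\Sch^{\new}$ be oblivious FJP schedulers that agree. If $\Sch^{\old}$ schedules $\tau^{\old}$ on $\pi$ and the new mode has margin $\eps$, then SM-SO meets all job deadlines with the offset
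\begin{equation}\label{eq:Y}
Y=\Bigl(\Bigl\lceil\log_{1+\eps}\frac m\eps\Bigr\rceil+3+\frac3\eps\Bigr)D .
\end{equation}
\end{Theorem}

\subsection{Design of a validity test}

Put $\lambda=1+\eps$ and fix the releases. We compare two schedules on $\pi$.
\begin{itemize}
\item $R$ is the actual schedule under $\Sch^{\old}$ if the new tasks are never enabled.
\item $V$ is the schedule under $\Sch^{\new}$ of the jobs of $\Gamma$ released after time $0$, where each job of $\tau_i$ needs exactly $\lambda C_i$. For jobs released by time $0$ we set $\rem^V_J=0$.
\end{itemize}
By hypothesis, both meet all deadlines.

\begin{Definition}[Settled instant]
An instant $t\ge0$ is settled if $\rem^R_J(t)\le\rem^V_J(t)$ for every job $J$ released by $t$.
\end{Definition}

Settled instants play the role that idle instants play on one processor.

\begin{Lemma}\label{lem:safe}
If the new tasks are enabled and $\Sch^{\new}$ takes over at a settled instant $t$, then no deadline is missed.
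\end{Lemma}
\begin{proof}
Add the jobs of the new tasks to $V$, with requirements $\lambda C_i$. This does not change $V$ before $t$, and $V$ still meets all deadlines. By Lemma~\ref{lem:pred}, from $t$ on no job has more remaining work in the actual schedule than in $V$.
\end{proof}

We must therefore show that $Y$ is settled. Jobs released after $Y$ are irrelevant to this, so we discard them. Both schedules are now finite.

\begin{Definition}[Late job]
A job is late if, at some instant $t\ge0$, it is active in $R$ and not in $V$.
\end{Definition}

A job that occurs in both schedules is late exactly when it completes later in $R$ than in $V$. So a late job that is active in $V$ is active in $R$, and any other job that is active in $R$ is active in $V$.

\begin{Lemma}\label{lem:rate}
At every instant $t\ge0$, the total speed given to late jobs in $R$ is at least the total speed given to them in $V$.
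\end{Lemma}
\begin{proof}
Suppose that $V$ has at least $j$ active late jobs, and let $J$ be the $j$th of them by priority. All are active in $R$, so the $j$th active late job $J'$ of $R$ exists and has priority at least that of $J$. Every non-late job that precedes $J'$ in $R$ is active in $V$ and precedes $J$ there. Hence the rank of $J'$ in $R$ is at most the rank of $J$ in $V$, and $J'$ runs at least as fast. Sum over $j$.
\end{proof}

Let $w(t)$ be the work that $R$ performs on late jobs after time $t$. The next two lemmas show that $w$ decays geometrically, but that it cannot be small while late jobs persist.

\begin{Lemma}\label{lem:decay}
For every integer $i\ge0$ we have $w((i+1)D)\le\lambda^{-i}SD/\eps$.
\end{Lemma}
\begin{proof}
For $t\ge0$, let $u(t)$ be the total requirement in $R$ of the late jobs released after $t$. Schedule $V$ performs at least $\lambda u(t)$ work on these jobs after $t$. Integrating Lemma~\ref{lem:rate} gives
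\[ \lambda u(t)\le w(t). \]
Jobs released by $t$ are complete in $R$ by $t+D$, so
\[ w(t+D)\le u(t)\qquad\text{and}\qquad w(t)\le u(t)+SD. \]
It follows that $\eps\,u(0)\le SD$ and $u(t+D)\le u(t)/\lambda$. Therefore $w((i+1)D)\le u(iD)\le\lambda^{-i}SD/\eps$.
\end{proof}

\begin{Lemma}\label{lem:floor}
Let $H=(1+3/\eps)D$ and $t\ge D$. If some late job is active in $R$ at each instant of $[t,t+H)$, then $(m-1)\,w(t)\ge SD$.
\end{Lemma}
\begin{proof}
The jobs that $R$ runs in $[t,t+H)$ are released after $t-D\ge0$ and are due by $t+H+D$. Since $V$ completes their inflated versions on time, their total requirement in $R$ is at most $S(H+2D)/\lambda$. The capacity that $R$ leaves unused in $[t,t+H)$ is thus at least
\[ SH-\frac{S(H+2D)}{\lambda}=\frac{S(\eps H-2D)}{\lambda}=SD . \]
Whenever a processor is idle in this interval, all active jobs are running, and one of them is late. At most $m-1$ processors are then idle, and none is faster than the processor of that job. The unused capacity is therefore at most $(m-1)\,w(t)$.
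\end{proof}

\begin{Lemma}\label{lem:end}
If no late job is active in $R$ at some instant $t\ge0$, then every instant from $t+D$ on is settled.
\end{Lemma}
\begin{proof}
We show by induction on the priority that every job $J$ released after $t$ satisfies $\rem^R_J\le\rem^V_J$ at all times. In particular, such a job is not late. Let $J'$ be a job of higher priority that is active in $R$ together with $J$. If $J'$ was released by $t$, it was active at $t$ and so is not late. Otherwise it is not late by induction. In both cases it is also active in $V$. Thus $J$ runs at least as fast in $R$ as in $V$, which proves the claim. The jobs released by $t$ are complete in $R$ by $t+D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:offset}]
Take $i=\lceil\log_\lambda(m/\eps)\rceil$ and $t=(i+1)D$. Lemma~\ref{lem:decay} gives $w(t)\le SD/m$. By Lemma~\ref{lem:floor}, there is an instant of $[t,t+H)$ at which no late job is active in $R$. By Lemma~\ref{lem:end}, the instant $t+H+D=Y$ is settled, and Lemma~\ref{lem:safe} applies.
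\end{proof}

\begin{Test}[SM-SO, oblivious FJP schedulers that agree]
SM-SO is valid if, for some $0<\eps\le1$, the old mode passes a sufficient schedulability test on $\pi$, the new mode passes one on $\pi/(1+\eps)$, and the offset~\eqref{eq:Y} is at most every transition deadline.
\end{Test}

For FTP schedulers that agree, a simpler argument needs no margin.

\begin{Lemma}\label{lem:ftp}
If two FTP schedulers agree and schedule their modes on $\pi$, then SM-SO meets all job deadlines with the offset $D+\sum_{\tau_i\in\Gamma}D_i$.
\end{Lemma}
\begin{proof}
Take $\lambda=1$. Number the tasks of $\Gamma$ by decreasing priority, and put $t_0=D$ and $t_i=t_{i-1}+D_i$. All jobs of old tasks are complete by $t_0$. We claim that from $t_i$ on, $\rem^R_J\le\rem^V_J$ for all jobs of $\tau_1,\dots,\tau_i$. By induction, a job of $\tau_i$ released after $t_{i-1}$ is preceded in $R$ only by jobs that are active in $V$, so it satisfies the inequality. Earlier jobs of $\tau_i$ are complete by $t_i$. The last $t_i$ is therefore settled, and Lemma~\ref{lem:safe} applies.
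\end{proof}

\section{The asynchronous protocol AM-CF}\label{sec:async}

\subsection{Description of the protocol}

We now allow arbitrary online schedulers, for instance FTP schedulers with different priority orders. We assume that releases, deadlines and requests fall on multiples of a clock \emph{tick}, which may be arbitrarily short. The protocol AM-CF (``Cross-Fade'') simulates the schedulers side by side and gradually moves the platform from one to the other.

Choose task sets $\nu_0=\tau^{\old}$ and $\nu_1,\dots,\nu_r\subseteq\tau^{\new}$, with $\nu_r=\tau^{\new}$. The intermediate sets are optional and serve to enable urgent tasks early. Suppose that some online scheduler schedules $\nu_h$ on $\beta_h\pi$, where $0<\beta_h\le1$. For $h=0$ and $h=r$ these are $\Sch^{\old}$ and $\Sch^{\new}$. The \emph{shadow} $V_h$ is a simulation of that scheduler on $\beta_h\pi$ in which every job of $\tau_i$ needs exactly $C_i$. Shadow $V_0$ receives all jobs of the tasks of $\nu_0$, before and after the request. For $h\ge1$, shadow $V_h$ receives the jobs of $\nu_h$ released from time $0$ on. Every shadow meets all its deadlines.

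At the beginning of a tick, the behavior of a shadow during that tick is known. To \emph{replay $V_h$ with weight $x$} is to execute the same sequence of job-to-processor assignments on $\pi$, with all durations multiplied by $\beta_hx$. This takes a fraction $\beta_hx$ of the tick. It offers each job $x$ times the work that it receives in $V_h$ during the tick. Time offered to a completed job is left unused.

Outside transitions, the system replays the shadow of the current mode with weight one. By Lemma~\ref{lem:pred}, an oblivious FJP scheduler may instead run directly on $\pi$.

Call $[iD,(i+1)D)$ \emph{phase} $i$. A transition consists of phases $0,\dots,k$. In each tick of phase $i$, AM-CF replays the shadows one after another, giving $V_h$ a weight $x_{h,i}\ge0$. Each new task $\tau_j$ is enabled at time $e_jD$, where $e_j=\min\{k,\lfloor\mathcal D_j/D\rfloor\}$. We put $e_j=0$ for $\tau_j\in\Gamma$.

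\subsection{Design of a validity test}

\begin{Test}[AM-CF, arbitrary online schedulers]\label{test:fade}
With tick-aligned releases, AM-CF is valid on a uniform platform if $x_{0,0}=x_{r,k}=1$ and
\begin{align}
\sum_{h=0}^r\beta_hx_{h,i}&\le1 &&(0\le i\le k),\label{eq:cap}\\
\sum_{h:\,\tau_j\in\nu_h}\min\{x_{h,i},x_{h,i+1}\}&\ge1 &&(\tau_j\in\tau^{\new},\ e_j\le i<k).\label{eq:cover}
\end{align}
\end{Test}
\begin{proof}
By~\eqref{eq:cap}, the replays fit in a tick. They do not overlap, so no job runs on two processors at once. There are three kinds of jobs.

A job of $\tau^{\old}$ released by time $0$ has, at that time, no more remaining work than in $V_0$. It is due by the end of phase $0$, in which $V_0$ has weight one, so it meets its deadline.

A job of $\tau_j\in\tau^{\new}$ released in a phase $i<k$ has its window within phases $i$ and $i+1$. Every shadow $V_h$ with $\tau_j\in\nu_h$ gives it $C_j$ units in this window. The replay of $V_h$ thus offers it at least $C_j\min\{x_{h,i},x_{h,i+1}\}$. By~\eqref{eq:cover}, the total is at least $C_j$.

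A job of $\tau^{\new}$ released from time $kD$ on is offered, in each tick, all the work that it receives in $V_r$. At time $(k+1)D$ only such jobs can be active, so the new mode can take over.
\end{proof}

For given $k$ and $\beta_h$, these conditions form a linear program once each minimum is replaced by a variable bounded by both arguments. The numbers $\beta_h$ can come from any single-mode test.

\begin{Example}
Let $\beta_0=0.6$, let $\nu_1$ consist of one urgent new task with $\beta_1=0.2$, and let $\nu_2=\tau^{\new}$ with $\beta_2=0.8$. Take $k=3$, $x_{0,i}=x_{1,i}=1-i/4$ and $x_{2,i}=(i+1)/4$. The urgent task can be enabled at time $0$, while jobs of old tasks are still running. All other new tasks can be enabled at time $3D$.
\end{Example}

\begin{Corollary}\label{cor:fade}
Let $k\ge0$ be an integer. If both modes have margin $1/(k+1)$ on a uniform platform and releases are tick-aligned, then AM-CF has latency $kD$.
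\end{Corollary}
\begin{proof}
Take $r=1$, $\beta_0=\beta_1=\frac{k+1}{k+2}$, $x_{0,i}=1-\frac{i}{k+1}$ and $x_{1,i}=\frac{i+1}{k+1}$. Then~\eqref{eq:cap} holds with equality. Condition~\eqref{eq:cover} concerns only $\Gamma$, and $x_{0,i+1}+x_{1,i}=1$.
\end{proof}

These proofs do not use $D_i\le T_i$, so they also cover arbitrary deadlines. If the jobs of a task must run in order, give all time offered to the task to its oldest active job. This is EDF within the time offered to the task, so it preserves all deadlines.

\begin{Observation}
Both protocols end with no job having more remaining work than in a reference schedule of the new mode that started from an empty platform. This property persists, and it is all that either analysis needs from the mode being left. Each protocol can therefore be used repeatedly, provided that a transition starts only after the previous one has ended.
\end{Observation}

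\subsection{Accuracy of the latency bound}

\begin{Theorem}\label{thm:lower}
Let $m\ge1$ and $k\ge0$ be integers, and let $0\le\eps<\frac1{6(k+1)}$. There are two constrained-deadline modes, each with margin $\eps$ on $m$ identical processors, for which no protocol has latency $kD$, even a clairvoyant one. If deadlines may exceed periods, the same holds for all $0\le\eps<\frac1{k+1}$. For $m=1$, both modes are scheduled by EDF.
\end{Theorem}
\begin{proof}
We construct modes with $D=1$ that EDF schedules on one processor of speed $1$, and show that the transition demands more work than speed $1+\eps$ supplies. For general $m$, take $m$ copies of every task and schedule one copy of the mode on each processor. Demand and supply are then both multiplied by $m$.

Let $\dbf(t)=\sum_iC_i\max\{0,\lfloor(t-D_i)/T_i\rfloor+1\}$. EDF schedules a sporadic task set on one unit-speed processor if and only if $\dbf(t)\le t$ for all $t>0$~\cite{BMR}. Each construction has one old task and one new task, with equal parameters $(c,1,T)$. Release $\Gamma$ periodically from time $0$, the old task at $0$ and the new task at $k$. The work due by $k+1$ is then $\dbf_\Gamma(k+1)+2c$.

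\emph{Constrained deadlines.} For $n\ge2$, let $\Gamma$ have $n$ tasks with $C_i=\frac2{3n}$ and $D_i=T_i=\frac n{n+i}$, where $0\le i<n$. Let $c=\frac14$ and $T=2n$. A left Riemann sum of a nondecreasing function is at most its integral, so
\begin{equation}\label{eq:riemann}
\dbf_\Gamma(t)=\frac2{3n}\sum_{i=0}^{n-1}\Bigl\lfloor t+\frac{it}n\Bigr\rfloor\le\frac2{3t}\int_t^{2t}\lfloor y\rfloor\,dy\le t-\frac13+\frac1{12t}.
\end{equation}
The last step uses the fact that the integral of $y-\lfloor y\rfloor-\frac12$ over any interval is at least $-\frac18$. The utilization of $\Gamma$ is $1-\frac1{3n}$, so also $\dbf_\Gamma(t)\le t-\frac t{3n}$.

The additional task has demand $0$ for $t<1$. It has demand $\frac14$ for $1\le t<2n+1$, where~\eqref{eq:riemann} gives $\dbf_\Gamma(t)\le t-\frac14$. For larger $t$ its demand is at most $\frac14+\frac t{8n}\le\frac t{3n}$. Hence both modes are schedulable. As $n\to\infty$, the Riemann sum converges and $\dbf_\Gamma(k+1)\to k+1-\frac13$. The work due by $k+1$ thus tends to $k+1+\frac16$, which exceeds $(1+\eps)(k+1)$.

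\emph{Arbitrary deadlines.} Let $\delta=1/n$, $\Gamma=\{(\delta(1-\delta),1,\delta)\}$, $c=1-\delta$ and $T=n$. The demand of a mode is $0$ for $t<1$. For $t\ge1$ it is at most
\[ \bigl[(1-\delta)(t-1)+\delta\bigr]+\bigl[1-\delta+\delta(t-1)\bigr]=t . \]
The work due by $k+1$ in the transition is at least $(1-\delta)(k+2)$, which exceeds $(1+\eps)(k+1)$ for large $n$.
\end{proof}

Thus the worst-case latency at a small margin $\eps$ is $\Theta(D/\eps)$. In particular, the offset~\eqref{eq:Y} cannot in general be reduced by more than a logarithmic factor.

\section{Identical platforms and modes without margin}\label{sec:impossible}

In this section, a job \emph{waits} when it is active and not running. The \emph{laxity} of a task, and of each of its jobs, is $D_i-C_i$. On unit-speed processors, a job that waits no longer than its laxity meets its deadline. We prove schedulability for arbitrary real release times, and our infeasible patterns use integer times. The results therefore hold in both dense and discrete time.

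\subsection{Two processors and prescribed FJP schedulers}

A small example shows how a delay can last forever. It lies within the scheduler model of~\cite{NMAG}.

\begin{Theorem}\label{thm:two}
On two identical processors there are an old mode scheduled by a (non-oblivious) FJP scheduler and a new mode scheduled by an FTP scheduler, such that no protocol that starts to act at the request is valid, whatever the transition deadlines.
\end{Theorem}
\begin{proof}
Let $\Gamma$ consist of $X=(2,2,10)$, $B=(1,2,10)$ and $A=(9,10,10)$. The old task $O$ and the new task $N$ both have parameters $(1,10,10)$.

The new mode uses the order $X>B>A>N$. The old mode puts $X$ first, then $A$ and $B$ in EDF order with ties won by $B$, and then $O$. There is one exception, which we call a \emph{steal}. A job of $O$ is ranked just below $X$ if it is released together with a job of $A$, exactly one unit after a job of $X$, and $B$ released no job in the preceding two units. Priorities depend only on releases, so by Lemma~\ref{lem:pred} we may assume that all jobs need their full $C_i$.

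\emph{Both modes are schedulable.} Jobs of $X$ never wait. A job of $O$ or $N$ waits only while $X$ or $B$ runs, hence for at most $4$ units. In the new mode, $B$ never waits and $A$ waits only while $B$ runs, hence for at most one unit. In the old mode, $A$ and $B$ wait only while $X$ runs, and $B$ waits only within a window of $A$. Consider these windows in order, and shift the current one to $[0,10)$.
\begin{itemize}
\item Suppose that there is no steal at $0$. At most one job of $B$ has its deadline $d$ in $(0,10]$, and $A$ waits only while that job runs. So $A$ waits for some time $x\le\min\{1,d\}$, or $x=0$ if there is no such job. A job of $B$ that waits for $A$ is released at some $r>8$, with $r\ge d+8$ if $d$ exists. Thus $A$ completes by $9+x\le r+1$.
\item Suppose that there is a steal at $0$. Then $X$ does not run in $[1,9)$. A job of $B$ released in $[0,8]$ waits only in $[0,1)$ and completes by time $9$. Hence $A$ also waits only in $[0,1)$. A job of $B$ released in $(8,10)$ waits for $A$ only in $[9,10)$.
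\end{itemize}
A job of $B$ that is still active at time $10$ waits no more, since it precedes the next job of $A$ and excludes a steal. So no job of $A$ or $B$ waits for more than one unit.

\emph{No transition ends.} Release $X$ at $10i-1$ and $A$ at $10i$ for all $i\ge0$, $B$ at $10i-1$ for all $i\ge1$, and $O$ at $0$. Request the change at time $1$. The first job of $A$ has waited in $[0,1)$, so it must run throughout $[1,10)$. In $[9,10)$ it fills the platform together with $X$. Then $B$ must run in $[10,11)$ together with $X$, so the second job of $A$ waits there. By induction, in every continuation that meets all deadlines, $B$ waits in $[10i-1,10i)$ for all $i\ge1$. The new-mode scheduler never lets $B$ wait, so it can never take over.
\end{proof}

In this example a different choice of schedulers would remove the problem. We now show that the obstruction can lie in the task sets themselves.

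\subsection{Modes that no schedule can connect}

\begin{Theorem}\label{thm:impossible}
For every $m\ge13$ there are constrained-deadline task sets $\Gamma\cup\{O\}$ and $\Gamma\cup\{N\}$ with the following properties on $m$ identical processors.
\begin{enumerate}
\item Each set is scheduled by an online work-conserving scheduler with dynamic priorities.
\item For every $L\ge0$ there is a legal pattern of releases for which no schedule meets all deadlines, although the only job of $O$ is due before the request and the only job of $N$ is released at least $L$ after it.
\end{enumerate}
For $m=13$, this pattern remains infeasible at every speed below $1+1/(3L+23000)$.
\end{Theorem}

It suffices to treat $m=13$. For larger $m$, add $m-13$ mode-independent tasks $(1,1,1)$, give them the highest priority, and release them periodically in the infeasible pattern.

Table~\ref{tab:tasks} lists the tasks. The twelve tasks of zero laxity are called \emph{gates}. They determine when the other tasks compete for processors. In the heaviest pattern of the gates, $P$ and $Q$ together must wait for exactly their total laxity, so any delay is passed on undiminished. Tasks $O$ and $N$ can harm $P$ only in lighter patterns, in which $Q$ needs no help. Task $O$ can take three units from $P$, but needs a long part of the window of $P$ to do so. Task $N$ can take only one unit, but a short part suffices. In the infeasible pattern, the long part lies at the start of a chain of jobs and the short part at its end.

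\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|r|r|r|r|}
\hline
Task & Copies & Modes & $C_i$ & $D_i$ & $T_i$ & Laxity\\ \hline
$G_1$ & 3 & both & 10 & 10 & 30 & 0\\
$G_2$ & 3 & both & 36 & 36 & 116 & 0\\
$G_3$ & 3 & both & 100 & 100 & 500 & 0\\
$G_4$ & 3 & both & 1100 & 1100 & 4000 & 0\\
$P$ & 1 & both & 3597 & 3600 & 4000 & 3\\
$Q$ & 1 & both & 1043 & 1100 & 4000 & 57\\ \hline
$O$ & 1 & old & 443 & 472 & 8000 & 29\\
$N$ & 1 & new & 21 & 36 & 8000 & 15\\ \hline
\end{tabular}
\caption{The application of Theorem~\ref{thm:impossible} for $m=13$.}
\label{tab:tasks}
\end{table}

\subsection{Structure of the contention}

Fix any legal releases. The copies of a gate need not be released together.

\begin{Definition}[Tight and full instants]
A gate is on at time $t$ if $t$ lies in one of its windows. An instant is tight if at least eleven gates are on, and full if all twelve are.
\end{Definition}

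Each mode has three tasks besides the gates, so no job needs to wait at an instant that is not tight. Let $g_h$ be the deadline of $G_h$, and let $o_h$ be its period minus its deadline:
\[ (g_1,g_2,g_3,g_4)=(10,36,100,1100),\qquad(o_1,o_2,o_3,o_4)=(20,80,400,2900). \]
At a tight instant at least two copies of $G_h$ are on. So for any two tight instants, some copy is on at both. Their distance is therefore \emph{less than $g_h$ or greater than $o_h$}.

Since $o_h\ge2g_h$, being at distance less than $g_h$ is an equivalence relation on tight instants. For $h=1,2,3,4$ we call its classes \emph{blocks}, \emph{clusters}, \emph{episodes} and \emph{rounds}. These partitions are nested, and the classes of each follow one another in time. The \emph{size} of a set of tight instants is its total length.

\begin{Lemma}\label{lem:structure}
A block has size at most $10$, and a cluster has size at most $16$. An episode has at most two blocks. A round has at most three episodes.
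\end{Lemma}
\begin{proof}
A block spans at most $10$. A cluster spans at most $36$, and its blocks are separated by at least $20$. It therefore has at most two blocks and size at most $16$. Three blocks in an episode would thus meet at least two clusters. They would contain three instants with one gap above $20$ and another above $80$, contradicting $g_3=100$. Four episodes span more than $1200>g_4$.
\end{proof}

An episode with two blocks is \emph{narrow} if they lie in one cluster, and \emph{wide} otherwise. Its size is at most $16$ in the first case and at most $20$ in the second. A scheduler knows which case holds as soon as the second block begins.

Suppose that a round contains a full instant. That instant lies in three windows of $G_4$, and these are the same for all full instants of the round. The one with the median release time is the \emph{frame} of the round. The \emph{depth} of a full instant is its distance to the nearer end of the frame. It is known to the scheduler at that instant.

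\begin{Lemma}\label{lem:frame}
A round that has a frame is contained in it. Frames of different rounds are separated by at least $2900$.
\end{Lemma}
\begin{proof}
Let $t$ be a full instant of the round. All instants of the round are within $1100$ of $t$, and within that distance a copy of $G_4$ is on only in its window containing $t$. An instant outside the frame lies outside at least two of these three windows, so it is not in the round. From one frame to a later one, each of the three release times increases by at least $4000$. Hence so does their median.
\end{proof}

\subsection{Schedulability of the two modes}

Both schedulers give the highest priority to the gates. Next comes a \emph{promoted} job, if there is one, then $P$, and then the remaining jobs in any fixed order. A promoted job always runs, since the gates leave at least one processor.

Promotions occur only at instants of the second block of an episode. The \emph{candidate} at such an instant is the active job of $Q$ if the episode is wide, and the active job of $O$ or $N$ if it is narrow. There may be no candidate. Successive windows of any of these tasks are far apart, so an episode has at most one candidate job.
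\begin{itemize}
\renewcommand{\labelitemi}{$\triangleright$}
\item \textbf{New mode.} The candidate is promoted until it has had one unit of promotion in the current episode.
\item \textbf{Old mode.} The candidate is promoted until it has had three units of promotion since its release. However, $Q$ is not promoted at full instants of depth below $400$, and $O$ is not promoted at full instants of depth below $300$.
\end{itemize}
For the analysis, suppose that a job still active at its deadline is discarded, so that each task has at most one active job. The next two lemmas show that this never happens.

\begin{Lemma}\label{lem:QON}
All jobs of $Q$, $N$ and $O$ meet their deadlines in their respective modes.
\end{Lemma}
\begin{proof}
Suppose that a job misses its deadline, so that it is active throughout its window. Let $\mu$ be the size of the set of tight instants in this window. Then $\mu$ exceeds the laxity, and the job waits for at most $\mu$ minus its promotion time. All sizes below are measured within the window.

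\emph{Task $Q$.} Its window meets only one round, so $57<\mu\le60$. There are therefore three episodes, each of size above $17$. All are wide, and each second block has size above $7$. In the new mode, the job is promoted for one unit in each. In the old mode, every full instant of the middle episode has depth above $400$, because the frame contains the other two episodes. So the job has had three units of promotion by the end of that episode. In both modes it waits at most $60-3=57$, a contradiction.

\emph{Task $N$.} Its window meets only one cluster, so $15<\mu\le16$. The episode is narrow and its second block has size above $5$. The job is promoted for one unit and waits at most $15$, a contradiction.

\emph{Task $O$.} Its window has length $472$ and $\mu>29$, so it meets exactly two episodes, both in one round. Its part of each episode spans at most $72<o_2$ and so lies in one cluster. Hence $\mu\le32$ and each part has size above $13$. Both episodes are narrow, and both second blocks have size above $3$.

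Within the window, instants of different episodes are at a distance between $400$ and $472$. Two full instants of depth below $300$ in one frame are at a distance below $300$ or above $500$. So in at least one of the two second blocks, the depth rule never forbids promotion. The job has three units of promotion and waits at most $29$, a contradiction.
\end{proof}

\begin{Lemma}\label{lem:P}
In both modes, every job of $P$ waits for at most three units.
\end{Lemma}
\begin{proof}
At an instant that is not full, the gates leave at least two processors. So $P$ waits only at full instants at which another job is promoted.

\emph{New mode.} Each episode costs $P$ at most one unit. Four episodes cannot lie in one round, so instants taken from four different episodes span more than $2900+2\cdot400>3600$. The window of $P$ thus meets at most three episodes.

\emph{Old mode.} It suffices to show that at most one job is promoted at full instants of the window of $P$. Suppose that two different jobs are promoted at such instants $t$ and $t'$. They are not both jobs of $O$, since windows of $O$ are more than $3600$ apart. Hence one of the instants has depth at least $400$, and the other has depth at least $300$.

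If they lie in different rounds, Lemma~\ref{lem:frame} gives $|t-t'|\ge400+2900+300=3600$. This is impossible in a half-open window of length $3600$. If they lie in one round, their offsets in its frame belong to $[400,700]$ and $[300,800]$. Then $|t-t'|\le400$, so they lie in one episode. This is impossible too, because an episode has only one candidate.
\end{proof}

The gates never wait, so Lemmas~\ref{lem:QON} and~\ref{lem:P} prove part~1 of Theorem~\ref{thm:impossible}.

\subsection{Infeasibility of the transition}

We now release the three copies of each gate together, and every job needs its full $C_i$. We use two patterns.
\begin{itemize}
\item The \emph{wide pattern at $x$} releases $G_1$ at $x$ and $x+90$, and $G_2$ at $x-26$ and $x+90$. Both are on during $[x,x+10)\cup[x+90,x+100)$, a set of size $20$.
\item The \emph{narrow pattern at $x$} releases $G_1$ at $x$ and $x+30$, and $G_2$ at $x$. Both are on during $[x,x+10)\cup[x+30,x+36)$, a set of size $16$.
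\end{itemize}
Request the change at time $1100$, and let $n=\lceil(L+1100)/4000\rceil$. Table~\ref{tab:releases} gives all releases. They respect all minimum inter-arrival times. The job of $O$ is due at $1036$, before the request. The job of $N$ is released at $4000n\ge1100+L$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Round & $G_4$ & $G_3$ & $G_1$ and $G_2$ & $P$ & Other job\\ \hline
$i=0$ & $0$ & $500,\ 1000$ & narrow at $564,\ 1000$ & $500$ & $O$ at $564$\\
$0<i<n$ & $0$ & $0,\ 500,\ 1000$ & wide at $0,\ 500,\ 1000$ & $500$ & $Q$ at $0$\\
$i=n$ & $0$ & $0$ & narrow at $0$ & none & $N$ at $0$\\ \hline
\end{tabular}
\caption{The infeasible pattern. Times in round $i$ are relative to $4000i$.}
\label{tab:releases}
\end{table}

\begin{proof}[Proof of part 2 of Theorem~\ref{thm:impossible}]
Every instant at which $G_1$ and $G_2$ are both on lies in windows of $G_3$ and $G_4$, so it is full. The full instants therefore have total size
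\[ 32+60(n-1)+16=60n-12 . \]
The windows of $P$ are $[4000i+500,\,4000(i+1)+100)$ for $0\le i<n$, and they cover all full instants. Each full instant also lies in the window of the job in the last column of Table~\ref{tab:releases}. So it lies in $14$ windows, and at least one of these $14$ jobs is not running.

In a schedule that meets all deadlines, each job is not running for exactly its laxity within its window. The laxities add up to
\[ 3n+57(n-1)+29+15=60n-13 , \]
which is one unit too little. No such schedule exists.

At a speed $s>1$, the time for which a job of requirement $C$ is not running grows by $C(1-1/s)\le(s-1)C$. The requirements released in one round add up to at most $9668<10^4$. Feasibility therefore requires $(s-1)\cdot10^4(n+1)\ge1$. Since $10^4(n+1)\le3L+23000$, the last claim of the theorem follows.
\end{proof}

Dropping the transition deadline does not help an online protocol. Repeat the middle row of Table~\ref{tab:releases} until the protocol enables $N$, and then end a later round as in the last row. A protocol that never misses a deadline can thus be kept from enabling $N$ forever.

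\section{Conclusion and open problems}\label{sec:conclusion}

On multiprocessors with mode-independent tasks, schedulability of two modes does not imply that the system can move from one to the other. Schedulability with a speed margin does, at a worst-case latency inversely proportional to the margin. Table~\ref{tab:summary} summarizes the results for protocols with periodicity. The positive results hold on all uniform platforms.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Schedulers & Margin & Latency & Reference\\ \hline
FTP, agreeing & none & at most $D+\sum_{\Gamma}D_i$ & Lemma~\ref{lem:ftp}\\
Oblivious FJP, agreeing & $\eps\le1$, new mode & $O((D/\eps)\log(2m/\eps))$ & Theorem~\ref{thm:offset}\\
Online, tick-aligned & small $\eps$, both modes & $\Theta(D/\eps)$ in the worst case & Cor.~\ref{cor:fade}, Thm.~\ref{thm:lower}\\
Prescribed FJP, $m=2$ & none & may be impossible & Theorem~\ref{thm:two}\\
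Freely chosen, $m\ge13$ & none & may be impossible & Theorem~\ref{thm:impossible}\\ \hline
\end{tabular}
\caption{Mode changes with mode-independent tasks.}
\label{tab:summary}
\end{table}

Several questions remain. The schedulers in Theorem~\ref{thm:impossible} change priorities during the life of a job, and we do not know whether two modes scheduled by global EDF without margin always admit a safe offset. We also do not know whether that theorem holds for $2\le m\le12$. On the quantitative side, the logarithm in~\eqref{eq:Y} and the factor $6$ in Theorem~\ref{thm:lower} may be removable. Finally, AM-CF preempts jobs in every tick of a transition, and it would be useful to obtain the same latency with few preemptions per job.

\end{document}
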